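# Fibonacci Trees and the Convergence of the Secant Method for Positive Polynomial Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fibonacci numbers occur in error bounds for the Secant method under smallness conditions. We ask what they count, and whether they govern the error when those conditions fail. The method is applied to $x=P(x)$, starts at the origin, and uses the integral mean of the derivative as divided difference. For power series on a Banach space with a solvable majorant equation, and for a class of positive polynomial operators, the $n$th iterate is exactly the part of the tree expansion of the solution that avoids the $n$th Fibonacci tree. For finite polynomial systems with non-negative coefficients and a positive least solution, we find the rate of convergence of every component, however singular the solution is. On each such system, $k$ Newton steps are worth $(1.44\ldots)k+O(1)$ Secant steps. Examples are included.

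## 1 Introduction

Our subject is the iterative solution of

$$F(x)=x-P(x)=0,\qquad P(x)=a+\sum_{k\ge1}P_k(x,\dots,x),\tag{1.1}$$

where $a$ belongs to a Banach space $\mathcal X$ and $P_k:\mathcal X^k\to\mathcal X$ is bounded, symmetric and $k$-linear. Any analytic equation can be put in this form near a point where its derivative is invertible. Equations with positive $a$ and $P_k$ describe extinction probabilities, generating functions and radiative transfer.

We use the Secant method

$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n),\qquad x_{-1}=x_0=0,\tag{1.2}$$

with $\delta F(x,y)=\int_0^1F'(y+t(x-y))\,dt$. This starting pair and this divided difference are fixed throughout.

The classical analysis (see Dennis [6] and Potra [13]) requires

$$\ell c+2\sqrt{\ell\eta}\le1,\tag{1.3}$$

where $\ell$ is a Lipschitz-type constant of $\delta F$, $c\ge\|x_0-x_{-1}\|$ and $\eta\ge\|x_1-x_0\|$. Argyros [1] and Argyros and Hilout [2], [3] relaxed (1.3) by means of a center-Lipschitz-type constant $\ell_0$. In [2] the $n$th step is bounded by $c\,q^{u_n-1}$, where

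$$u_{-1}=u_0=1,\qquad u_{n+1}=u_{n-1}+u_n .$$

That paper ends with the above divided difference for the cubic equation

$$x(s)=1-\theta+\lambda\,x(s)\int_0^1\frac{s}{s+t}\,x(t)\,dt+x(s)^3 .\tag{1.4}$$

Take $\lambda=7.6$ and $\theta=.95$. At the origin of $C[0,1]$ we have $\ell_0\eta>1/4$, so no criterion based on $(\ell,\ell_0,c,\eta)$ alone applies. Nevertheless $\|x^\star-x_n\|\le2\,(1.03)^{-u_n}$ (Example 2.11). This suggests a question: *what do the Fibonacci numbers count, and how far beyond (1.3) do they govern the error?*

They count the leaves of a forbidden tree. Theorem 2.5 identifies $x_n$ with the sum of those terms in the tree expansion of $x^\star$ that avoid the $n$th Fibonacci tree. It holds under a scalar majorant condition, and for the positive operators of Definition 2.3. For the latter, Theorem 2.6 gives two-sided error bounds, provided there is a suitable second solution or null vector. These bounds do not deteriorate near a singular solution.

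For systems in $\mathbb R^N$ with non-negative coefficients and a positive least solution, Theorem 2.7 needs no further hypothesis. The error in each component is eventually zero, or its negative logarithm has the order of $u_n$, or it has the order of

$$u_n^{-1},\quad u_n^{-1/2},\quad u_n^{-1/4},\quad\dots$$

The block structure of the system decides which case occurs.

The closest earlier work concerns Newton's method. Its iterates sort trees by Strahler number, as shown by Esparza, Kiefer and Luttenberger [9] and by Pivoteau, Salvy and Soria [12]. Theorem 2.5 is modelled on that fact. Its convergence on positive systems is studied in [10], [8] and, for a variant that solves one block at a time, in [15]. We borrow from [8] the use of vectors with $P'(x^\star)d\le d$. Our proofs include Newton's method, and they sharpen the general rate in [8] (Remark 2.9).

Monotone convergence of the Secant method under order convexity goes back to Schmidt and Leonhardt [14]. The local factor $(\sqrt5-1)/2$ is known at scalar double roots [7], and for Broyden's method at certain singular roots [5]. Our notion of containment extends the one used for binary trees in [4]. Dyadic exponents also occur in the survival probabilities of decomposable branching processes [11].

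## 2 Convergence Analysis of the Secant Method

The two methods are treated together. Put

- $n'=n-1$ and $m_n=u_n$ for the Secant method;
- $n'=n$ and $m_n=2^n$ for Newton's method.

In both cases $m_{n+1}=m_{n'}+m_n$. The iteration starts at $0$ and reads

$$x_{n+1}=P(x_n)+A_n(x_{n+1}-x_n),\qquad A_n=\delta P(x_{n'},x_n),\tag{2.1}$$

where $\delta P=I-\delta F$. When both sequences are needed we write $x_n^{\rm Sec}$ and $x_n^{\rm New}$.

A *tree* is a finite ordered list $\tau=[\tau_1,\dots,\tau_k]$ of trees, called its *branches*. The empty list is the leaf $\bullet$, of height $0$. Define

$$W(\bullet)=a,\qquad W([\tau_1,\dots,\tau_k])=P_k(W(\tau_1),\dots,W(\tau_k)).$$

By induction, the sum of $W(\tau)$ over the trees of height less than $j$ is the $j$th Picard iterate $P^j(0)$.

Every tree *contains* $\bullet$. A tree *contains* $[\sigma,\sigma']$ if, at one of its vertices, some branch contains $\sigma$ and a later branch contains $\sigma'$. Set

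$$\sigma_{-1}=\sigma_0=\bullet,\qquad\sigma_{n+1}=[\sigma_{n'},\sigma_n].$$

For the Secant method $\sigma_n$ is the *Fibonacci tree* $\Phi_n$. For Newton's method it is the complete binary tree $\Psi_n$. Let $\mathcal T_n$ be the set of trees that do not contain $\sigma_n$, so that $\mathcal T_{-1}=\mathcal T_0=\emptyset$.

**Lemma 2.1.** *The sets $\mathcal T_n$ increase with $n$, and a tree outside $\mathcal T_n$ has at least $m_n$ leaves. A tree $[\tau_1,\dots,\tau_k]$ lies in $\mathcal T_{n+1}$ if and only if one of the following exclusive cases holds:*

(i) *all its branches lie in $\mathcal T_n$;*

(ii) *for a unique $j$, we have $\tau_j\in\mathcal T_{n+1}\setminus\mathcal T_n$, $\tau_i\in\mathcal T_{n'}$ for $i<j$, and $\tau_i\in\mathcal T_n$ for $i>j$.*

**Proof.** A tree containing $\sigma_{n+1}$ has disjoint subtrees containing $\sigma_{n'}$ and $\sigma_n$. This gives the first sentence.

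Let $\tau\in\mathcal T_{n+1}$. Its branches lie in $\mathcal T_{n+1}$. If (i) fails, let $\tau_j$ be the last branch containing $\sigma_n$. No earlier branch can contain $\sigma_{n'}$, so (ii) holds.

Conversely, in either case no branch contains $\sigma_{n+1}$. The required pair of branches does not occur at the root either, since only $\tau_j$ can contain $\sigma_n$ and no earlier branch contains $\sigma_{n'}$. ◇

Define the symmetric bilinear operator

$$P[x,y,z]=\iint_{s,t\ge0,\ s+t\le1}P''\big((1-s-t)x+sy+tz\big)\,ds\,dt .$$

**Lemma 2.2.** *Within the ball of absolute convergence of $P$,*

$$\delta P(x,y)v=\sum_{k\ge1}\sum_{j=1}^kP_k(\underbrace{x,\dots,x}_{j-1},v,\underbrace{y,\dots,y}_{k-j}).\tag{2.2}$$

*Let $P$ be a polynomial, let $z=P(z)$, and let (2.1) hold. Put $e_n=z-x_n$, $B_n=P[x_{n'},x_n,z]$ and $\tilde B_n=P[x_n,z,z]$. Then*

$$(I-A_n)e_{n+1}=B_n(e_{n'},e_n),\tag{2.3}$$

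$$(P'(z)-A_n)v=B_n(e_{n'},v)+\tilde B_n(e_n,v),\tag{2.4}$$

$$P(x_n)-x_n=(I-P'(z))e_n+\tilde B_n(e_n,e_n).\tag{2.5}$$

**Proof.** For (2.2), expand $P'(tx+(1-t)y)$ and use $k\binom{k-1}{j-1}\int_0^1t^{j-1}(1-t)^{k-j}dt=1$.

Integration along segments gives $\delta P(x,y)(x-y)=P(x)-P(y)$ and

$$\big(\delta P(y,z)-\delta P(x,y)\big)v=P[x,y,z](z-x,v).\tag{2.6}$$

Subtracting (2.1) from $z=P(z)$ gives $(I-A_n)e_{n+1}=(\delta P(x_n,z)-A_n)e_n$, which is (2.3). For (2.4), insert $\delta P(x_n,z)$ and use (2.6) twice. For (2.5), apply (2.6) to $P(x_n)-x_n=(I-\delta P(x_n,z))e_n$. ◇

**Definition 2.3.** *The operator $P$ belongs to the class $\mathcal P$ if:*

(c₁) *$\mathcal X=C(\Omega)$, with $\Omega$ compact and the pointwise order (a finite $\Omega$ gives $\mathbb R^N$);*

(c₂) *$P$ is a polynomial of degree at most $D$, where $D\ge2$, with $a\ge0$, and each $P_k$ is non-negative on non-negative arguments;*

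(c₃) *$P^j(0)$ is strictly positive for some $j$;*

(c₄) *$P(\bar x)\le\bar x$ for some $\bar x\ge0$.*

In $\mathbb R^N$, conditions (c₃) and (c₄) say that a non-negative solution exists and that the least one has no zero component.

A series of non-negative terms in $C(\Omega)$ is called convergent if its finite partial sums converge in norm. Like absolutely convergent series, such series can be restricted, regrouped and multiplied out. We write $\rho$ for the spectral radius, which is monotone on positive operators.

**Lemma 2.4.** *If $P\in\mathcal P$, then $X_n=\sum_{\tau\in\mathcal T_n}W(\tau)$ converges and $\rho(P'(X_n))<1$ for every $n$.*

**Proof.** Fix $j$ and $\varepsilon>0$ with $P^j(0)\ge\varepsilon$. Let $|\tau|$ be the number of vertices of $\tau$. Call a set $\mathcal S$ of trees *good* if it contains the branches of its members, contains all trees of height less than $j$, and

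$$y(\zeta)=\sum_{\tau\in\mathcal S}\zeta^{|\tau|}W(\tau)$$

converges for some $\zeta>1$.

We claim that then $\rho(P'(y))<1$ for $y=y(1)$. The function $r(\zeta)=\zeta P(y(\zeta))-y(\zeta)$ is the corresponding sum over the trees outside $\mathcal S$ whose branches all lie in $\mathcal S$. Thus $r(\zeta)=\sum r_i\zeta^i$, with $r_i\ge0$ and radius of convergence greater than $1$. Choose $T$ with $\sum_{i>T}i\|r_i\|\le\varepsilon/2$. Then $r'(1)\le Tr(1)+\varepsilon/2$, and

$$(I-P'(y))\,y'(1)=P(y)-r'(1)\ge\varepsilon/2-Tr(1).$$

Each finite sum of terms $W(\tau)$ is bounded by a Picard iterate, so $y\le\bar x$. From $\bar x\ge P(\bar x)\ge P(y)+P'(y)(\bar x-y)$ we get

$$(I-P'(y))(\bar x-y)\ge r(1).$$

Hence $v=y'(1)+T(\bar x-y)\ge0$ satisfies $v-P'(y)v\ge\varepsilon/2$. So $v$ is strictly positive and $P'(y)v\le(1-\varepsilon/(2\|v\|))v$. The claim follows.

Let $\mathcal S^+$ consist of the trees in which no vertex has two branches outside $\mathcal S$. In a tree of $\mathcal S^+\setminus\mathcal S$, the vertices whose subtrees lie outside $\mathcal S$ form a path from the root. Summing over the length of this path, the series of $\mathcal S^+$ is

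$$y(\zeta)+\sum_{i\ge0}\big(\zeta P'(y(\zeta))\big)^i\,r(\zeta).$$

It converges for some $\zeta>1$, by the claim and the upper semicontinuity of $\rho$. Thus $\mathcal S^+$ is good.

The trees of height less than $j$ form a good set, and $\mathcal T_n\subseteq\mathcal S$ implies $\mathcal T_{n+1}\subseteq\mathcal S^+$. So every $\mathcal T_n$ lies in a good set, and $0\le X_n\le y$ for the corresponding $y$. ◇

We can now describe the iterates.

**Theorem 2.5.** *Assume either*

(A) *$a\ne0$ and $\bar P(t):=\|a\|+\sum_k\|P_k\|t^k\le t$ for some $t>0$; or*

(B) *$P\in\mathcal P$.*

*Then both methods are well defined, and*

$$x_n=\sum_{\tau\in\mathcal T_n}W(\tau).\tag{2.7}$$

*In case* (A), *$x_n$ converges to the solution $x^\star=\sum_\tau W(\tau)$. Thus $x^\star-x_n^{\rm Sec}$ is the sum over the trees that contain $\Phi_n$.*

*In case* (B), *$\rho(A_n)<1$ and $0\le x_n\le P(x_n)\le x_{n+1}\le\bar x$, and $x_n$ converges pointwise to $x^\star=\sup_jP^j(0)$. If $x^\star$ is continuous, in particular if $\Omega$ is finite, then the convergence is uniform and $x^\star$ is the least non-negative solution. Moreover,*

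$$x_k^{\rm Sec}\le x_k^{\rm New}\le x_{2k-1}^{\rm Sec}.\tag{2.8}$$

*Finally, in case* (B), *if $0<q<1$ and $w\ge0$ satisfy $P(w)+(q^{-1}-1)a\le w$, then*

$$0\le x^\star-x_n\le q^{m_n}w.\tag{2.9}$$

**Proof.** In case (A), let $\bar W(\tau)\ge\|W(\tau)\|$ be the tree terms of $\bar P$. Their sum is $t^\star=\lim\bar P^j(0)$, the least positive fixed point of $\bar P$. So $\sum W(\tau)$ converges absolutely, and splitting trees at the root shows that it solves (1.1). Define $X_n$ as in Lemma 2.4.

If $\bar P$ is affine, then $\|P_1\|<1$. Otherwise $P_k\ne0$ for some $k\ge2$. The complete $k$-ary tree of height $n$ then contains $\sigma_n$ and has $\bar W>0$, so $\|X_n\|<t^\star$. By convexity, $\bar P'<1$ on $[0,t^\star)$. In either event $\|\delta P(X_{n'},X_n)\|<1$.

In case (B) we have $0\le\delta P(X_{n'},X_n)\le P'(X_n)$, so this operator has spectral radius less than $1$ by Lemma 2.4.

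In both cases, sum $W$ over the two alternatives of Lemma 2.1 and use (2.2):

$$X_{n+1}=P(X_n)+\delta P(X_{n'},X_n)(X_{n+1}-X_n).$$

This is (2.1), and $I-\delta P(X_{n'},X_n)$ is invertible. So $x_n=X_n$ by induction. Since $m_n\to\infty$, the sets $\mathcal T_n$ exhaust all trees, which gives the stated convergence.

Now assume (B). The vector $P(x_n)$ is the sum over the trees of type (i), and this set lies between $\mathcal T_n$ and $\mathcal T_{n+1}$. Together with $X_n\le\bar x$, this gives the chain of inequalities. If $x^\star$ is continuous, Dini's theorem gives uniform convergence, and hence $P(x^\star)=x^\star$. It is the least non-negative solution because any such solution can serve as $\bar x$.

By induction, a tree containing $\Psi_k$ contains $\Phi_k$. Likewise a tree containing $\Phi_{2k-1}$ contains $\Psi_k$, since $\Phi_{2k+1}=[\Phi_{2k-1},\Phi_{2k}]$. This proves (2.8).

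Replacing $a$ by $a/q$ multiplies $W(\tau)$ by $q^{-1}$ for each leaf, and the new terms have sum at most $w$. Trees outside $\mathcal T_n$ have at least $m_n$ leaves, so (2.9) follows. ◇

The next theorem bounds the error from both sides and allows $F'(x^\star)$ to be singular.

**Theorem 2.6.** *Let $P\in\mathcal P$, let $z\ge0$ solve (1.1), and let $d\ge0$ and $\alpha>0$ satisfy $z\le\alpha d$. Assume one of the following conditions, and define $g$ accordingly:*

$$\begin{aligned}&P'(z)d\le d,&&g(m)=\alpha/m;\\ &P(z+d)\le z+d,\qquad&&g(m)=\big((1+1/\alpha)^m-1\big)^{-1}.\end{aligned}\tag{2.10}$$

*Then $z=x^\star$ and*

$$0\le x^\star-x_n\le g(m_n)\,d\qquad(n\ge0).\tag{2.11}$$

*If the chosen condition holds with equality and $\alpha d\le Hz$, then also*

$$x^\star-x_n\ge g(Km_n)\,d\qquad(n\ge0),\tag{2.12}$$

*where $K$ depends only on $H$ and $D$. For $D=2$ one may take $K=H$.*

**Proof.** Put $\omega=0$ in the first case of (2.10) and $\omega=1$ in the second. Then $g(1)=\alpha$, $g(m)\le\alpha/m$ for $m\ge1$, and

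$$\frac1{g(m+m')}=\frac1{g(m)}+\frac1{g(m')}+\frac{\omega}{g(m)g(m')}.$$

By Theorem 2.5, $e_n=z-x_n\ge0$ and $(I-A_n)^{-1}$ is positive. From (2.4), (2.6) and (2.10),

$$(I-A_n)d\ge B_n(e_{n'},d)+\tilde B_n(e_n,d)+\omega P[z,z,z+d](d,d),\tag{2.13}$$

with equality if there is equality in (2.10).

We compare bilinear operators on non-negative arguments. The operator $P[\cdot,\cdot,\cdot]$ increases with each of its three non-negative points, so all three operators on the right of (2.13) dominate $B_n$. If $e_{n'}\le g(m_{n'})d$ and $e_n\le g(m_n)d$, then

$$(I-A_n)d\ge\frac{B_n(e_{n'},e_n)}{g(m_{n+1})}=\frac{(I-A_n)e_{n+1}}{g(m_{n+1})}.$$

Applying $(I-A_n)^{-1}$ proves $e_n\le g(m_n)d$ by induction. In particular $z=x^\star$.

For the lower bound, note that $P''(tz)\ge t^{D-2}P''(z)$ for $0\le t\le1$, with the reverse inequality for $t\ge1$. Therefore

$$B_n\ge P[0,0,z]\ge\frac{P''(z)}{D(D-1)}.$$

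Also, (2.11) gives $x_{n'}\ge(1-H/u_{n-1})z$ for both methods. Let $\Lambda_n=D(D-1)/2$ if $u_{n-1}\le2H$, and $\Lambda_n=(1-H/u_{n-1})^{2-D}$ otherwise. Then

$$B_n\le\tilde B_n\le\tfrac12P''(z)\le\Lambda_nB_n .$$

The product $\Lambda=\prod_{n\ge0}\Lambda_n$ is finite and depends only on $H$ and $D$. With $\Gamma=(1+\omega H/\alpha)^{D-2}$, we also have $\omega P[z,z,z+d]\le\omega\Gamma\Lambda_nB_n$.

Define $b_{-1}=b_0=\Gamma H/\alpha$ and

$$b_{n+1}=\Lambda_n(b_{n'}+b_n+\omega b_{n'}b_n).$$

If $\Gamma d\le b_{n'}e_{n'}$ and $\Gamma d\le b_ne_n$, then equality in (2.13) gives

$$\Gamma(I-A_n)d\le b_{n+1}B_n(e_{n'},e_n)=b_{n+1}(I-A_n)e_{n+1}.$$

So $d\le\Gamma d\le b_ne_n$ for all $n$, by induction.

If $\omega=0$, then $b_n\le\Lambda Hm_n/\alpha$. If $\omega=1$, Bernoulli's inequality gives $1+b_{n+1}\le\big((1+b_{n'})(1+b_n)\big)^{\Lambda_n}$ and

$$1+b_0\le(1+H/\alpha)^{D-1}\le(1+1/\alpha)^{(D-1)H}.$$

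In both cases $b_n\le1/g(Km_n)$ with $K=(D-1)H\Lambda$. For $D=2$ we have $\Lambda=1$. ◇

For a scalar quadratic one can take $H=K=1$, so (2.11) is attained for every $n$.

We turn to arbitrary systems $P\in\mathcal P$ on $\mathbb R^N$. Let $J=P'(x^\star)$, and draw an edge $i\to j$ if $J_{ij}>0$. Since $x^\star>0$, this means that the $j$th variable occurs in the $i$th equation. Every index is considered to reach itself, and the classes of mutual reachability are called *blocks*.

A block $C$ is *critical* if $\rho(J_{CC})=1$. It is *branching* if one of its equations has a monomial of degree at least two in the variables of $C$. Let $h_i$ be the largest number of critical blocks met by a path starting at $i$. The symbol $\asymp$ means equality up to positive factors that are bounded above and below independently of $n$.

**Theorem 2.7.** *Let $P\in\mathcal P$ act on $\mathbb R^N$, and put $e_n=x^\star-x_n$. For both methods, and with constants depending on $P$, exactly one of the following holds for each index $i$.*

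(a) *No branching block is reachable from $i$. Then $e_n(i)=0$ for $n\ge2N-1$.*

(b) *A branching block is reachable from $i$, and $h_i=0$. Then $q_1^{m_n}\le e_n(i)\le Mq_2^{m_n}$ for all $n\ge0$, with $q_1,q_2\in(0,1)$ and $M>0$.*

(c) *$h_i\ge1$. Then $e_n(i)\asymp m_n^{-\gamma}$, where $\gamma=2^{1-h_i}$.*

**Proof.** Below, $M$ and $\mu$ denote positive constants independent of $n$, which may change from line to line.

*Step 1: preliminary facts.* Lemma 2.4 and $x_n\to x^\star$ give $\rho(J)\le1$.

A critical block $C$ is branching. Otherwise its equations would read $x^\star_C=J_{CC}x^\star_C+b$, where $b\ge0$ collects the monomials free of the variables of $C$. Multiplying by a positive left Perron vector gives $b=0$. Then all Picard iterates vanish on $C$, contrary to (c₃). So the three cases are exclusive and exhaustive.

Since $P(x_n)\ge x_n$, we have $e_n\ge\delta P(x_n,x^\star)e_n\ge\delta P(0,x^\star)e_n$. Consequently

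$$e_n(i)\ge\mu\,e_n(j)\quad\text{whenever $i$ reaches $j$}.\tag{2.14}$$

We argue by induction on the number of reachable blocks. Let $C$ be the block of $i$, and let $L$ consist of the other indices reachable from $i$. Put $h=h_i$. The equations and the iterates restrict to $C\cup L$, so we discard all other indices. By (2.14), $e_n(j)\asymp\|e_n\|$ for $j\in C$. Put $\epsilon_n=\max_{j\in L}e_n(j)$, with $\epsilon_n=0$ if $L$ is empty. This sequence is non-increasing.

*Step 2: cases (a) and (b).* If $C$ is not branching and $\epsilon_{n'}=0$, then $B_n(e_{n'},e_n)=0$, and (2.3) gives $e_{n+1}=0$. So in case (a) a lowest block is solved in one step, and each block above it needs at most two more. This proves (a).

By (2.3), $e_{n+1}\ge P[0,0,x^\star](e_{n'},e_n)$. Let $j$ index an equation that makes its block branching. Then (2.14) gives $e_{n+1}(j)\ge\mu e_{n'}(j)e_n(j)$, so

$$\mu e_n(j)\ge(\mu x^\star(j))^{m_n}.$$

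With (2.14), this proves $e_n(i)\ge q_1^{m_n}$ whenever a branching block is reachable from $i$.

If $h=0$, then $\rho(J)<1$ and $(I-A_n)^{-1}\le(I-J)^{-1}$. Hence $\|e_{n+1}\|\le M\|e_{n'}\|\|e_n\|$. Choose $n_0\ge1$ with $M\|e_{n_0-1}\|\le1/2$, and put $q_2=2^{-1/m_{n_0}}$. By induction, $M\|e_n\|\le q_2^{m_n}$ for $n\ge n_0-1$. This proves (b).

*Step 3: case (c), with $C$ not critical.* Here $\epsilon_n\asymp m_n^{-\gamma}$ by induction, so (2.14) gives the lower bound. Since $A_n\le J$ and $\rho(J_{CC})<1$, the rows of (2.3) in $C$ give

$$\|e_{n+1}\|\le M\epsilon_{n+1}+M\|e_{n'}\|\|e_n\|\le M\epsilon_{n+1}+\tfrac14\|e_n\|$$

for large $n$. As $m_{n+1}\le2m_n$ and $\gamma\le1$, the sequence $m_n^\gamma\|e_n\|$ is bounded.

*Step 4: estimates for a critical block.* Let $\pi,d>0$ be left and right Perron vectors of $J_{CC}$. Vectors on $C$ are extended by zero, and $e_n^C$ denotes the restriction of $e_n$ to $C$. Put

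$$\alpha_n=\max_{j\in C}\frac{e_n(j)}{d(j)},\qquad\beta_n=\min_{j\in C}\frac{e_n(j)}{d(j)}.$$

These numbers are positive by Step 2, and $\alpha_n\asymp\beta_n\asymp\|e_n\|$.

Multiply the rows of (2.5) in $C$ by $\pi$. The left side is non-negative, so

$$\sum_{j\in C,\ l\in L}\pi(j)J_{jl}\,e_n(l)\le M\alpha_n^2 .$$

Every index of $L$ is reachable from the end of an edge leaving $C$. Hence (2.14) yields

$$\epsilon_n\le M\alpha_n^2.\tag{2.15}$$

Write $A=(A_n)_{CC}$. On the rows in $C$, (2.3) and (2.4) become

$$(I-A)e^C_{n+1}=B_n(e^C_{n'},e^C_n)+R_n,\tag{2.16}$$

$$(I-A)d=B_n(e^C_{n'},d)+\tilde B_n(e^C_n,d)+\tilde R_n,\tag{2.17}$$

where $0\le R_n,\tilde R_n\le M\epsilon_{n'}d$.

We next bound $(I-A)^{-1}$. By (2.17), $Ad\le d$. Since $C$ is branching, the component of $d-Ad$ at some fixed $j\in C$ is at least $\mu\alpha_{n'}$. For each $l\in C$ there is $k<N$ with $(J_{CC}^k)_{lj}>0$, and

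$$A^Nd\le A^{k+1}d\le J_{CC}^kAd=d-J_{CC}^k(d-Ad).$$

Thus $A^Nd\le(1-\mu\alpha_{n'})d$, and the Neumann series gives $(I-A)^{-1}d\le Md/\alpha_{n'}$. By (2.15),

$$(I-A)^{-1}R_n\le M\sqrt{\epsilon_{n'}}\,d,\qquad(I-A)^{-1}\tilde R_n\le M\sqrt{\epsilon_{n'}}\,d.\tag{2.18}$$

As $\tilde B_n\ge B_n$, (2.17) gives $(I-A)d\ge(\alpha_{n'}^{-1}+\alpha_n^{-1})B_n(e^C_{n'},e^C_n)$. Combining this with (2.16) and (2.18), we obtain

$$\alpha_{n+1}\le\big(\alpha_{n'}^{-1}+\alpha_n^{-1}\big)^{-1}+M\sqrt{\epsilon_{n'}}.\tag{2.19}$$

*Step 5: case (c), with $C$ critical and $h\ge2$.* Now $\gamma\le1/2$, and $\epsilon_n\asymp m_n^{-2\gamma}$ by induction. The lower bound follows from (2.15).

The ratio $s=m_{n'}/m_{n+1}$ lies in $[1/3,1/2]$, so $s^\gamma+(1-s)^\gamma\ge\sqrt s+\sqrt{1-s}\ge4/3$. If $m_k^\gamma\alpha_k\le T$ for $k=n'$ and $k=n$, then (2.19) gives

$$m_{n+1}^\gamma\alpha_{n+1}\le\tfrac34T+M.$$

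So the bound persists when $T$ is large enough.

*Step 6: case (c), with $C$ critical and $h=1$.* Now $\epsilon_n\le Mq_2^{m_n}$. Put $T_n=\max_{k\le n}m_k\alpha_k$. By (2.19),

$$T_{n+1}\le T_n+Mm_{n+1}\sqrt{\epsilon_{n'}}.$$

The increments are summable, so $\alpha_n\le M/m_n$.

For large $n$, the inequality $x_{n'}\ge(1-M\alpha_{n'})x^\star$ implies $\tilde B_n\le\frac12P''(x^\star)\le(1+M\alpha_{n'})B_n$. Then (2.17) and (2.16) give

$$(I-A)d\le(1+M\alpha_{n'})\big(\beta_{n'}^{-1}+\beta_n^{-1}\big)(I-A)e^C_{n+1}+\tilde R_n .$$

Apply $(I-A)^{-1}$ and use (2.18). For large $n$,

$$\beta_{n+1}^{-1}\le\frac{1+M\alpha_{n'}}{1-M\sqrt{\epsilon_{n'}}}\,\big(\beta_{n'}^{-1}+\beta_n^{-1}\big).$$

The product of the prefactors converges. Hence $\beta_n^{-1}\le Mm_n$, which is the lower bound. ◇

**Corollary 2.8.** *Under the hypotheses of (2.12), or those of Theorem 2.7, there is $K$ such that, for all $n,k\ge0$,*

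$$u_n\ge K2^k\ \Longrightarrow\ x_n^{\rm Sec}\ge x_k^{\rm New},\qquad\quad 2^k\ge Ku_n\ \Longrightarrow\ x_k^{\rm New}\ge x_n^{\rm Sec}.$$

*In the first situation $K$ depends only on $H$ and $D$. In the second it depends on $P$.*

**Proof.** In the first situation, combine (2.11) and (2.12). In the second, argue for each component. In cases (b) and (c), the upper bound at $Km$ is below the lower bound at $m$ for all $m\ge1$, once $K$ is large. In case (a), take $K\ge2^{2N}$. ◇

Let $p=(1+\sqrt5)/2$. The ratio $\ln2/\ln p=1.4404\ldots$ between the two step counts is familiar near a simple scalar root. In the situations of Corollary 2.8 it holds in every component and at every accuracy, up to a bounded number of steps, at singular solutions too.

**Remark 2.9.** Let $b$ be the largest number of blocks on a path. For Newton's method, the general bound in [8] is $b\,2^{b-1}$ iterations per correct bit after a threshold, and an example there needs $2^{b-1}$. Theorem 2.7 closes this gap. If $h=\max_ih_i\ge1$, the asymptotic cost is exactly $2^{h-1}$ Newton steps per bit, and $2^{h-1}\ln2/\ln p$ Secant steps per bit. Every value of $h$ occurs. The system

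$$\xi_1=\tfrac12(1+\xi_1^2),\qquad\xi_i=\tfrac12(\xi_{i-1}+\xi_i^2)\quad(2\le i\le N)$$

has $x^\star=(1,\dots,1)$ and $h_i=i$.

**Remark 2.10.** The index $2k-1$ in (2.8) cannot be lowered. Consider

$$\xi_{-1}=\xi_0=1,\qquad\xi_i=\xi_{i-2}\,\xi_{i-1}\quad(1\le i\le2k-2).$$

The $i$th component of $W(\tau)$ is positive exactly when $\tau$ arises from $\Phi_i$ by reordering branches. By induction on $k$, such a tree contains $\Psi_k$ only if $i\ge2k-1$. So $x_k^{\rm New}=x^\star$, whereas $x_{2k-2}^{\rm Sec}$ omits the non-zero term $W(\Phi_{2k-2})$.

For this system, Corollary 2.8 requires $K>u_{2k-2}/2^k$, which grows exponentially with the dimension. We do not know whether $K$ can always be bounded in terms of $N$ and $D$ alone.

We finish by returning to the equation in the Introduction.

**Example 2.11.** Consider (1.4) in $C[0,1]$, with $\lambda\ge0$ and $0\le\theta<1$. Write $Gx(s)=\int_0^1\frac{s}{s+t}x(t)\,dt$. Conditions (c₁)–(c₃) hold with $D=3$.

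*Whenever (1.4) has a non-negative continuous solution, method (1.2) is well defined and converges uniformly to the least one.*

By Theorem 2.5, it suffices to show that the bounded function $x^\star=\sup_jP^j(0)$ is continuous. By bounded convergence, $x^\star$ satisfies (1.4) and $\kappa=\lambda Gx^\star$ is continuous. So $x^\star(s)$ is a non-negative root of

$$t=1-\theta+\kappa(s)\,t+t^3 .$$

By induction, $P^j(0)(s)$ never exceeds the least such root, so $x^\star(s)$ equals it. This root depends continuously on $\kappa(s)$ throughout the closed range in which it exists. Hence $x^\star$ is continuous.

Now let $\lambda=7.6$ and $\theta=.95$. At the origin $\eta=.05$. Testing the condition $\|\delta F(x,y)-I\|\le\ell_0(\|x\|+\|y\|)$ on small positive constants gives $\ell_0\ge\lambda\ln2$, so $\ell_0\eta>.26$. The scalar equation $t=\eta+\ell_0t^2$ admits the same constants and has no real root. No criterion using only these constants can therefore guarantee convergence.

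Put $v(s)=1.6+.4s$. The function $Gv$ is concave. At $s=1$ its value is $1.2\ln2+.4$ and its derivative is $.8\ln2-.2$. With $t=1-s$, we thus have $Gv\le1.24-.35t$, and

$$v\,(1-.38\,Gv-.0025\,v^2)\ge(2-.4t)(.5188+.133t)\ge1.03 .$$

The last inequality need only be checked at $t=0$ and $t=1$, by concavity. Hence $w=.05\,v$ satisfies (c₄) and the hypothesis of (2.9) with $q=1/1.03$, and

$$\|x^\star-x_n^{\rm Sec}\|\le.1\,(1.03)^{-u_n}.$$

This implies the estimate quoted in the Introduction. The bound is below $10^{-13}$ for $n=14$.
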